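# A memory threshold in the worst-case complexity of the nonmonotone modified BFGS method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the modified BFGS method with secant shift $\bar C\|g_k\|^\mu$, $\mu>0$, and the max-type nonmonotone Armijo line search of memory $M$. Suppose that the dimension $n$ is fixed and that the objective function is bounded below and has a Lipschitz gradient. We prove that a gradient of norm at most $\epsilon$ is found in $O(\epsilon^{-2-2\mu})$ iterations if $M\le3$, and in $O(\epsilon^{-2-(3-2^{3-M})\mu})$ iterations if $M\ge4$. We then show that the first bound is false whenever $M\ge4$ and $n\ge3$. For any $\lambda<25/12$, or any $\lambda<13/6$ if $M\ge5$, we construct coercive functions that require $\epsilon^{-2-\lambda\mu}$ iterations. These functions depend on $\epsilon$, but their Lipschitz constants and initial optimality gaps are uniformly bounded.

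*Keywords:* Non-convex minimization; BFGS method; Nonmonotone line search; Worst-case complexity; Lower bound

## 1. Introduction

Consider the problem

$$\min_{x\in\mathbf R^n}f(x),\tag{1.1}$$

where $f$ is continuously differentiable with gradient $g$. Write $f_k=f(x_k)$ and $g_k=g(x_k)$. The BFGS method takes the steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-B_k^{-1}g_k,\tag{1.2}$$

and updates the positive definite matrix $B_k$ from $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. We are interested in $N_\epsilon$, the first index $k$ with $\|g_k\|\le\epsilon$.

For convex functions, the global convergence theory goes back to Powell [12] and to Byrd and Nocedal [1]. Complexity bounds have recently been obtained with strong convexity (see [9,14]) and without it (see [6]). On non-convex functions the method can fail (see [4,5,11]). Li and Fukushima [10] restored global convergence by adding to $y_k$ a multiple of $s_k$ that depends on $\|g_k\|$.

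The line search of Grippo, Lampariello and Lucidi [8] compares a trial value with the largest of the last $M+1$ function values. Xiao, Sun and Wang [17], and Zhou and Zhang [18], combined line searches of this type with the Li–Fukushima update. The conclusion of [17] is that $\liminf\|g_k\|=0$ for every $M$, and its experiments favor $M=5$ over $M=1$. For gradient-related directions, Cartis, Sampaio and Toint [3] proved that nonmonotone methods retain the $O(\epsilon^{-2})$ bound of steepest descent (see also [7]). In that theory the memory affects only the constant. The theory does not cover the modified BFGS directions, which need not be gradient related.

In this paper we ask how far the theorem of [17] can be made quantitative. The answer depends on $M$. Let the dimension $n\ge3$ be fixed, let $\mu>0$ be the exponent in the secant shift, and consider functions that are bounded below and have a Lipschitz gradient. Then *the worst-case bound $N_\epsilon=O(\epsilon^{-2-2\mu})$ holds if and only if $M\le3$.* For every larger memory the worst-case exponent lies strictly between $2+2\mu$ and $2+3\mu$. We know of no earlier complexity bounds for this algorithm.

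The algorithm and a convenient form of its update are given in Section 2. Section 3 proves the upper bounds and Section 4 constructs the examples. Section 5 contains our conclusions. Norms are Euclidean, and $\hat x=x/\|x\|$.

## 2. Algorithm

Fix $\bar C,\mu>0$, $\delta,\rho\in(0,1)$ and an integer $M\ge0$. The modified BFGS update is

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_k^*(y_k^*)^T}{s_k^Ty_k^*},\tag{2.1}$$

where

$$y_k^*=y_k+t_ks_k,\qquad t_k=\bar C\|g_k\|^\mu+\max\Big\{-\frac{s_k^Ty_k}{\|s_k\|^2},0\Big\}.$$

In [17] the exponent in $t_k$ is printed as $-\mu$, but the analysis there uses $+\mu$, as we do. The line search condition is

$$f(x_k+\alpha d_k)\le\bar f_k+\delta\alpha g_k^Td_k,\qquad \bar f_k=\max_{0\le j\le\min\{k,M\}}f_{k-j}.\tag{2.2}$$

**Algorithm 2.1.**

**Step 0.** Take $x_0$ and a symmetric positive definite $B_0$, and let $k=0$.

**Step 1.** Stop if $g_k=0$. Otherwise let $d_k=-B_k^{-1}g_k$.

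**Step 2.** Let $\alpha_k$ be the first of $1,\rho,\rho^2,\dots$ that satisfies (2.2).

**Step 3.** Compute $x_{k+1}$ and $B_{k+1}$ from (1.2) and (2.1). Increase $k$ by one and return to Step 1.

The sequence $\{\bar f_k\}$ is nonincreasing, so $f_k\le f_0$ for all $k$.

Both of our theorems rest on one form of the update, a variant of Powell's factored form [13]. We drop the index $k$ and mark the next iteration by $+$. Put

$$r=g^TB^{-1}g,\qquad p=d/r,\qquad K=B^{-1}-rpp^T,\qquad\sigma=-g^Ts=\alpha r.$$

Then $g^Tp=-1$ and $s=\sigma p$, and $K$ is positive semidefinite with kernel spanned by $g$. We call $(g,p,K,r)$ the *state*.

To permit a later change of variables, we allow $y^*=y+Es$ with any symmetric positive semidefinite matrix $E$. Algorithm 2.1 has $E=tI$. Define

$$\tilde g=g-Es,\qquad\tilde\sigma=\sigma+s^TEs,\qquad T=I-\frac{ss^TE}{\tilde\sigma},\qquad\tilde p=Tp=\frac s{\tilde\sigma}.$$

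Note that $T^T\tilde g=g$ and $y^*=g_+-\tilde g$.

**Lemma 2.1.** *Suppose that $b=s^Ty^*>0$ and $g_+\ne0$. Write $TKT^T=ZZ^T$ with $Z\in\mathbf R^{n\times(n-1)}$, and put*

$$\beta=b/\tilde\sigma,\qquad\varphi=Z^Tg_+,\qquad X=[Z,\sqrt b\,\tilde p],\qquad q=\begin{pmatrix}\varphi\\ \sqrt b\,(\beta-1)\end{pmatrix}.$$

*Then $\tilde p^Tg_+=\beta-1$ and*

$$r_+=\frac{\|q\|^2}{\beta^2},\qquad p_+=\tilde p-\frac{\beta Xq}{\|q\|^2},\qquad K_+=X(I-\hat q\hat q^T)X^T.\tag{2.3}$$

**Proof.** The inverse of (2.1) is $B_+^{-1}=VB^{-1}V^T+ss^T/b$, where $V=I-s(y^*)^T/b$. Since $Vs=0$ and $VT=V$, the first term equals $VZZ^TV^T$. From $Z^T\tilde g=0$ and $\tilde p^T\tilde g=-1$ we get $Z^Ty^*=\varphi$ and $\tilde p^Tg_+=\beta-1$. Hence $B_+^{-1}=YY^T$, where

$$Y=[VZ,\ s/\sqrt b]=X-\tilde pq^T/\beta,\qquad Y^Tg_+=q/\beta.$$

It follows that $r_+=\|q\|^2/\beta^2$, $p_+=-\beta Yq/\|q\|^2$ and $K_+=Y(I-\hat q\hat q^T)Y^T$. This is (2.3). □

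## 3. Complexity analysis

We work under the following assumptions.

**Assumption 3.1.** *We have $f(x_0)-\inf f\le\Delta$.*

**Assumption 3.2.** *We have $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\mathbf R^n$.*

In this section $C\ge1$ denotes constants that depend only on $L,\Delta,n,B_0$ and the parameters of the algorithm. Let $\epsilon\in(0,1)$ and $\eta=\epsilon^\mu$. Suppose that $\|g_k\|>\epsilon$ for all $k<N$, where $N\ge1$. Since $\|g_k\|^2\le2L\Delta$, for these $k$ we have

$$t_k\ge\bar C\eta,\qquad b_k\ge\bar C\eta\|s_k\|^2,\qquad\|y_k^*\|\le C\|s_k\|.\tag{3.1}$$

We divide points and gradients by $\epsilon$, and function values by $\epsilon^2$. This leaves $B_k,\alpha_k,t_k,L$ and (3.1) unchanged. From now on $\|g_k\|>1$ for $k<N$, and $f_0-\inf f\le\Delta\epsilon^{-2}$. Define

$$a_k=\frac{\eta\|g_k\|^2}{r_k},\qquad P_k=\|p_k\|^2,\qquad D_k=\frac{\det B_k}{\det B_{k+1}}=\frac{\sigma_k^2}{b_kr_k}.$$

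The first lemma is the trace and determinant argument of [1,12].

**Lemma 3.1.** *We have $\sum_{k<N}a_k\le CN$ and $\sum_{k<N}\ln D_k\ge-C\ln(2N/\eta)$.*

**Proof.** Taking traces in (2.1) and using (3.1), we obtain

$$\operatorname{tr}B_N+\sum_{k<N}\|g_k\|^2/r_k\le CN/\eta.$$

Both claims follow, since $\det B_N\le(\operatorname{tr}B_N)^n$. □

**Lemma 3.2.** *For $k<N$:*

(a) *$D_k\le C/(\eta r_kP_k)\le Ca_k/\eta^2$;*

(b) *either $\sigma_k=r_k$ or $\sigma_kP_k\ge1/C$.*

*For $k+1<N$:*

(c) *$D_k\le4\max\{r_{k+1},\sigma_k\}/r_k$;*

(d) *$\|p_{k+1}\|\le\|p_k\|+C/(\eta\sqrt{r_{k+1}})$.*

**Proof.** Part (a) follows from (3.1), $\|s\|^2=\sigma^2P$ and $1\le\|g\|\|p\|$.

If $\alpha=1$, then $\sigma=r$. Otherwise the step $s/\rho$ was rejected, and Assumption 3.2 gives $(1-\delta)\sigma\le L\|s\|^2/(2\rho)$. This proves (b).

By (2.3), $r_+\ge(b-\tilde\sigma)^2/b$. If $b\le\sigma/2$, this gives $\sigma^2/b\le4r_+$. Otherwise $\sigma^2/b\le2\sigma$. This proves (c).

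For (d), put $\theta=t\|s\|^2/\tilde\sigma\in(0,1)$. Then

$$T=I-\theta\hat s\hat s^T,\qquad XX^T=TKT+\frac{b}{t^2\|s\|^2}\,\theta^2\hat s\hat s^T.$$

By (3.1), some number $\Omega=C\eta^{-2}$ bounds $\|K_0\|$ and all the ratios $b_k/(t_k^2\|s_k\|^2)$. If $K\preceq\Omega I$, then

$$K_+\preceq XX^T\preceq\Omega(T^2+\theta^2\hat s\hat s^T)\preceq\Omega I,$$

because $(1-\theta)^2+\theta^2\le1$. By induction, $\|X\|^2\le\Omega$ at every step. Finally, (2.3) gives $\|p_+\|\le\|\tilde p\|+\|X\|/\sqrt{r_+}$, and $\|\tilde p\|\le\|p\|$. □

The next lemma shows that a short string of steps that ends very close to the reference value must increase the determinant, unless some $a_k$ is large. Put

$$\lambda_j=\max\{2,\ 3-2^{3-j}\}.$$

**Lemma 3.3.** *Fix $j\ge3$. Let $\mathcal S=\{i,\dots,l\}$, with $l<N$, contain at most $j+1$ indices. Put*

$$u=(\bar f_i-f_{l+1})\eta^{-\lambda_j},\qquad A=2+u+\max_{k\in\mathcal S}a_k.$$

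*Then $\prod_{k\in\mathcal S}D_k\le A^C(\eta+u)$, where $C$ may also depend on $j$.*

**Proof.** Write $x\preccurlyeq y$ for $x\le A^Cy$. Thus $u\preccurlyeq1$, and $\eta\preccurlyeq r_k$ for $k\in\mathcal S$. Let $G_k=\bar f_i-f_k$. By (2.2) and the inequality $f_{k+1}\le f_k+L\|s_k\|^2/2$,

$$\delta\sigma_k\le G_{k+1},\qquad G_k\le G_{k+1}+CP_kG_{k+1}^2\qquad(k\in\mathcal S).\tag{3.2}$$

We first dispose of two cases.

If $\sigma_l=r_l$, then $\eta\preccurlyeq u\eta^2$, so $1/\eta\preccurlyeq u\preccurlyeq1$. By Lemma 3.2(a), $\prod D_k\preccurlyeq1\preccurlyeq u$.

By Lemma 3.2(d), $\|p_k\|$ grows by at most $C\sqrt A\,\eta^{-3/2}$ per step in $\mathcal S$. If $\|p_l\|$ exceeds $2j$ times this amount, then $P_k\ge\eta^{-3}$ throughout $\mathcal S$. Lemma 3.2(a) then gives $D_k\preccurlyeq\eta$ for all $k\in\mathcal S$, which suffices.

We may therefore assume that $1/P_l\le CG_{l+1}\le Cu\eta^2$ and $P_l\preccurlyeq\eta^{-3}$. Consequently

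$$D_l\preccurlyeq\frac1{\eta^2P_l}\preccurlyeq u,\qquad G_l\preccurlyeq P_lG_{l+1}^2\preccurlyeq u\eta^{2\lambda_j-3}.\tag{3.3}$$

For $j\ge4$ we have $2\lambda_j-3=\lambda_{j-1}$. Hence (3.3) reduces the claim to the one for $\mathcal S\setminus\{l\}$ and $j-1$.

It remains to treat $j=3$. Number the steps $1,2,3,4$, with $4$ the last. Lemma 3.2(c), the inequality $\sigma_1\le r_1$ and (3.2) give

$$D_1\preccurlyeq r_2/\eta,\qquad D_1D_2\preccurlyeq(r_3+G_3)/\eta.$$

By (3.3), $G_4\preccurlyeq\eta$. Hence $G_3\preccurlyeq r_3+P_3G_4^2$ and $\sigma_3\preccurlyeq r_4$. Parts (a) and (c) of Lemma 3.2 now give $D_3\preccurlyeq\min\{r_4/r_3,\ 1/(\eta^2P_3)\}$, so

$$D_1D_2D_3\preccurlyeq r_4/\eta+G_4^2/\eta^3.$$

If $\mathcal S$ has fewer than four elements, the same argument starts from the appropriate one of these three bounds with an empty product on the left. That bound holds because $\eta\preccurlyeq r_k$.

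Finally, $D_4\le C/(\eta r_4P_4)$ and $G_4\preccurlyeq P_4u^2\eta^4$. Therefore

$$\prod_{k\in\mathcal S}D_k\preccurlyeq\frac1{\eta^2P_4}+P_4\eta^3u^4\preccurlyeq u.\qquad□$$

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, for all $\epsilon\in(0,1)$, Algorithm 2.1 satisfies*

$$N_\epsilon\le C\epsilon^{-2-\lambda_M\mu},$$

*where $C$ depends only on $L,\Delta,n,B_0,\bar C,\mu,\delta,\rho$ and $M$. In particular, $N_\epsilon\le C\epsilon^{-2-2\mu}$ if $M\le3$.*

**Proof.** Since $N_\epsilon$ is monotone in $\epsilon$, we may assume that $\epsilon$ is small. As is usual for (2.2), we trace the reference values backwards. Let $l_0=N$. While $l_i>0$, let $l_{i+1}$ be an index attaining the maximum in $\bar f_{l_i-1}$. The strings $\{l_{i+1},\dots,l_i-1\}$ partition $\{0,\dots,N-1\}$ and have at most $M+1$ elements each. Their number $J$ is at least $N/(M+1)$.

For $i\ge1$ we have $f_{l_i}\ge\bar f_{l_{i-1}}$. Summing separately over odd and even $i$, we get

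$$\sum_i(\bar f_{l_{i+1}}-f_{l_i})\le2\Delta\epsilon^{-2}.$$

Apply Lemma 3.3 to each string with $j=\max\{M,3\}$, and let $\bar u$ be the mean of the numbers $u$. By Lemma 3.1 and the concavity of the logarithm,

$$-C\ln(2N/\eta)\le J\,[\,C\ln(C+\bar u)+\ln(\eta+\bar u)\,].$$

Suppose that $N\ge C_0\epsilon^{-2}\eta^{-\lambda_M}$. Then $\bar u\le2(M+1)\Delta/C_0$. If $C_0$ is large and $\epsilon$ is small, the bracket is at most $-1$. Hence $N\le C\ln(2N/\eta)\le C\ln(2N^2)$, which is impossible for small $\epsilon$. □

## 4. Worst-case examples

In this section we show that the bound $O(\epsilon^{-2-2\mu})$ fails for $M\ge4$. As in [2,4,11], we prescribe the iterates and gradients first and find the function afterwards. The use of Whitney extension for this purpose follows [11].

We work in $\mathbf R^3$, where $K$ describes an ellipse with a long and a short axis. The run consists of blocks of five or six steps. One step in each block, the *return step*, is almost orthogonal to the gradient and ends just below the reference value. It shortens both axes. The other steps restore the axes, and the line search forgets the decrease of $f$ that they produce.

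Fix a unit vector $e\in\mathbf R^3$ and a number $\kappa\in(0,1/100)$. For a large parameter $R$, put

$$\nu=\tfrac23-4\kappa,\qquad\omega_i=3\kappa+\tfrac12(i-1)\nu\quad(1\le i\le4),\qquad h=R^{-2-2\kappa},\qquad\iota=R^{-\nu-3\kappa}.$$

Thus $\omega_4=1-3\kappa$. The symbols $O,o,\lesssim,\asymp,\sim$ refer to $R\to\infty$. All such estimates are uniform, with constants depending only on $\kappa,\rho$ and $M$.

At each step we are given a shift matrix with

$$\|E\|\le R^{-2-4\kappa},\tag{4.1}$$

and we choose $\alpha\in\{1,\rho,\rho^2,\dots\}$ and $g_+$. "Take $\sigma\approx c$" means that $\sigma$ is the largest of $r,\rho r,\rho^2r,\dots$ not exceeding $c$. We use this only with $c\le r$, so that $\sigma\asymp c$. Every step will satisfy

$$\sigma\|p\|^2\lesssim R^{2+3\kappa}\min\{1,\beta\},\qquad\|y^*\|\lesssim\|s\|.\tag{4.2}$$

Together with (4.1), this implies

$$T=I+o(1),\qquad\tilde\sigma\sim\sigma,\qquad s^Ty=b-s^TEs>0,\qquad\|y\|\lesssim\|s\|.\tag{4.3}$$

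A *frame* for a state is a triple $(v,z_1,z_2)$ with $g^Tv=-1$ and $K=z_1z_1^T+z_2z_2^T$. We write

$$w_j=\|z_j\|,\qquad p=v+\xi_1z_1+\xi_2z_2.$$

The frame is *regular* if $\|v\|\asymp1$ and its three normalized vectors have inner products $o(1)$.

In each step we first multiply the frame by $T$ and keep the same letters for it. This preserves $\xi$ and regularity, and changes lengths by factors $1+o(1)$. With $Z=[z_1,z_2]$, we then specify $g_+$ by choosing $\beta>0$ and $\varphi\in\mathbf R^2$ in Lemma 2.1.

Let $(\psi,\hat\varphi)$ be an orthonormal basis of $\mathbf R^2$, where $\hat\varphi$ is arbitrary if $\varphi=0$. Put

$$\tau=\beta-1,\qquad Q=\|\varphi\|^2+b\tau^2,\qquad\gamma=-g_+^Tv=1-\beta+\varphi^T\xi,$$

$$\zeta=\sqrt{b/Q}\,(\|\varphi\|\xi-\tau\hat\varphi),\qquad\bar\xi=\frac{(\|\varphi\|^2-b\tau)\xi-\beta\varphi}{Q}.$$

Let $\Lambda$ be the lower triangular Cholesky factor of $\psi\psi^T+\zeta\zeta^T$.

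**Lemma 4.1.** *Suppose that the frame is regular and that*

$$|\gamma|\asymp1,\qquad\|\varphi\|=o(w_2),\qquad\Lambda_{11}\asymp1,\qquad(1+|\Lambda_{21}|)\,w_2/w_1\lesssim\iota.$$

*Then the new state has a regular frame with*

$$v^+=v/\gamma,\qquad w_j^+\sim\Lambda_{jj}w_j,\qquad\hat z_1^+=\hat z_1+O(\iota),\qquad\xi^+=\Lambda^{-1}\bar\xi.$$

*Moreover,*

$$r_+=Q/\beta^2,\qquad g_+=\gamma\tilde g+O(\|\varphi\|/w_2),\qquad\|y^*\|\lesssim|\gamma-1|+\|\varphi\|/w_2.$$

**Proof.** By (2.3),

$$p_+=[(\|\varphi\|^2-b\tau)\tilde p-\beta Z\varphi]/Q,\tag{4.4}$$

and $K_+$ is the sum of the outer squares of $Z\psi$ and $\sqrt{b/Q}\,(\|\varphi\|\tilde p-\tau Z\hat\varphi)$.

The map $\Pi=I+vg_+^T/\gamma$ annihilates $v$ and fixes $g_+^\perp$. These two vectors therefore equal $\Pi Z\psi$ and $\Pi Z\zeta$, and $p_+=v/\gamma+\Pi Z\bar\xi$. Take the frame formed by $v/\gamma$ and the columns of $\Pi Z\Lambda$. Its properties follow from $\Pi z_j=z_j+\varphi_jv/\gamma$.

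Finally, $g_+-\gamma\tilde g$ is orthogonal to $v$ and has inner product $\varphi_j$ with $z_j$. This gives the last two estimates. □

We call a state an *$(R,i)$-state* if it has an orthogonal frame such that

$$e^Tg\le0,\qquad\tfrac32\le\|g\|\le3,\qquad R^{-2}\le r\le R^{-3/2},\qquad|\xi_2|\le R^\kappa,$$

and the three numbers $w_1/R^{1+\nu}$, $w_2/R^{\omega_i}$ and $-h\xi_1w_1$ lie in $[\frac14,2]$.

**Lemma 4.2.** *Let $m\in\{2,3\}$, and let an $(R,i)$-state be given with $R$ large. If $i<4$, put $(R',i')=(R,i+1)$ and $W=w_1/\sqrt2$. If $i=4$, take any $R'\in[R,2R]$, and put $i'=1$ and $W=(R')^{1+\nu}$.*

*There is a block of at most $m+3$ steps satisfying (4.2), along which $1<\|g\|<4$. Its final state has $w_1\sim W$ and satisfies all the other conditions for an $(R',i')$-state.*

**Proof.** The block has four parts. The estimates in each part also verify the hypotheses of Lemma 4.1. Write $\omega'=\omega_{i'}$.

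*1. Neutral steps.* We take $m$ such steps if $i<4$, and one if $i=4$. In the $j$th of them take

$$\sigma\approx h^{2-2^{1-j}},\qquad\beta=\tilde\sigma R^{2+\kappa}=o(1).$$

Take $\varphi=\tilde\sigma R\,(1,1)^T$ in the last one and $\varphi=0$ in the others.

When $\varphi=0$, we have $\Lambda=I$ and $\xi^+=\xi/(1-\beta)$. Hence each neutral step starts with $\|p\|\asymp1/h$ and $\|\xi\|=o(R)$. In each of them,

$$\|\varphi\|^2=o(b),\qquad\|\varphi\|\|\xi\|=o(\beta),\qquad\sigma\|p\|^2/\beta\asymp R^{2+3\kappa}.$$

Thus $Q\sim b$, $\zeta=\hat\varphi+o(1)$ and $\Lambda=I+o(1)$. Also $r_+\sim R^{-2-\kappa}$ and $\|y^*\|\lesssim\beta\asymp R^{-\kappa}\|s\|$. After the last neutral step,

$$\xi=-R\,(1,1)^T+o(R),\qquad\|p\|\asymp R^{2+\nu}.$$

*2. Exchange step, only if $i=4$.* This step lengthens the long axis at the expense of the short one. Take $\sigma\approx R^{-2-2\nu}$, so that $\|s\|\asymp R^{-\nu}$ and $\sigma\|p\|^2\asymp R^2$. Put $\Gamma=\sqrt2\,W/w_1\asymp1$. Choose $\beta$ so that $b=\Gamma^2/\|\xi\|^2$; then $\beta\asymp R^{2\nu}$. Choose $\varphi$ so that

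$$\hat\varphi^T\xi=R^{1-\kappa},\qquad\|\varphi\|=\beta R^{\kappa-1}.$$

Then $\gamma=1$ and $\|\varphi\|/w_2\asymp R^{-\nu-8\kappa}=o(\|s\|)$, so (4.2) holds. Since $b\tau^2/\|\varphi\|^2\asymp R^{-2\kappa}$, we have $Q\sim\|\varphi\|^2$ and $r_+\sim R^{2\kappa-2}$.

Take $\psi=\hat\xi+o(1)$. The definitions of $\zeta$ and $\bar\xi$ give

$$\psi^T\zeta\sim\Gamma,\qquad\hat\varphi^T\zeta=\sqrt{b/Q}\asymp R^{-2\nu-\kappa},$$

$$\psi^T\bar\xi\sim\|\xi\|,\qquad\hat\varphi^T\bar\xi=-b\tau R^{1-\kappa}/Q=O(R^{1-2\nu-3\kappa}).$$

Hence $\bar\xi=(\|\xi\|+o(R))\psi+o(R)\zeta$. We have $\Lambda=[\psi,\zeta]U$, where $U$ is orthogonal with first column $-(1,\Gamma)^T/\sqrt{1+\Gamma^2}+o(1)$. Therefore

$$\Lambda_{11}\sim\sqrt{(1+\Gamma^2)/2},\qquad\Lambda_{21}=O(1),\qquad\Lambda_{22}\asymp R^{-2\nu-\kappa},$$

$$\xi^+=\frac{\|\xi\|}{\sqrt{1+\Gamma^2}}\,(-1,\pm\Gamma)^T+o(R).$$

*3. Return step.* Put $a=1-6\kappa$ if $i<4$, and $a=1-5\kappa$ if $i=4$. In both cases the current state satisfies

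$$-\xi_1\asymp|\xi_2|\asymp R,\qquad\|\xi\|^2\sim2R^2,\qquad w_1\frac{|\xi_2|}{\|\xi\|}\sim W,\qquad w_2\asymp R^{\omega'+\nu-a}.$$

Take $\sigma\approx\sqrt{\sigma^-}/\|p\|$, where $\sigma^-$ belongs to the preceding step. Then $\|s\|\asymp\sqrt{\sigma^-}\lesssim R^{-3/2}$.

At most four steps $s_k$ of the block, including this one, have now been determined. We can therefore choose $\theta\in[1,1/\rho]$ such that

$$\Big|\ln\frac{\theta}{2R}-\ln(\rho^{-j}\|s_k\|)\Big|\ge\frac18\ln\frac1\rho\tag{4.5}$$

for all these $k$ and all integers $j$. Define

$$\xi^*=\big(\pm\theta R/w_1,\ \pm(R')^{\omega'}/w_2\big)^T,$$

with signs such that $\xi_j^*\,e^Tz_j\ge0$ for $j=1,2$. Then $|\xi_1^*|\asymp R^{-\nu}$ and $|\xi_2^*|\asymp R^{a-\nu}$. Put

$$u=\xi^*-\xi,\qquad\beta=\tilde\sigma R^{2\nu}\|u\|^2\asymp R^\nu\|s\|=o(1),\qquad\varphi=-\beta\chi u/\|u\|^2.$$

Here $\chi=1-O(R^{-2\nu})$ is the larger root of $\chi(1-\chi)=(1-\beta)R^{-2\nu}$.

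This choice gives $-b\tau=\beta^2\chi(1-\chi)/\|u\|^2$. Hence $\|\varphi\|^2-b\tau=\beta^2\chi/\|u\|^2\sim Q$. By (4.4), there is a scalar $c\sim1$ such that

$$p_+=c\,(v+Z\xi^*),\qquad\bar\xi=c\,\xi^*.\tag{4.6}$$

Condition (4.2) holds because $\sigma\|p\|^2/\beta\asymp R^2$ and

$$\gamma-1=-\beta\Big(1-\chi+\chi\frac{u^T\xi^*}{\|u\|^2}\Big)=O(\beta R^{-\nu})=O(\|s\|),\qquad\frac{\|\varphi\|}{w_2}\asymp R^{a-1-\omega'}\|s\|.$$

Furthermore, $\hat\varphi=\hat\xi+o(1)$ and $\zeta=R^{-\nu}(\hat\varphi+o(1))$. Thus

$$\Lambda_{11}\sim|\xi_2|/\|\xi\|,\qquad\Lambda_{21}=O(1),\qquad\Lambda_{22}\asymp R^{-\nu}.$$

Since $\xi_1^*=o(|\xi_2^*|)$, the state after this step satisfies

$$r\sim\frac1{2R^2},\quad w_1\sim W,\quad w_2\asymp R^{\omega'-a},\quad|\xi_1|w_1\sim\theta R,\quad|\xi_2|w_2\sim(R')^{\omega'}.\tag{4.7}$$

*4. Two transport steps.* Both have $\alpha=1$. In the first, take $\varphi=0$ and $\beta=\tilde\sigma$. Then $\|s\|\sim\theta/(2R)$, $\|y^*\|\lesssim R^{-2}$ and $\sigma\|p\|^2/\beta\asymp R^2$. The step multiplies $p$ by a scalar $1+o(1)$ and preserves (4.7), except that now $r\sim1$.

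The second step has $\sigma\sim1$ and $\|s\|\asymp R$. Take $\beta=1$ and

$$\varphi=\pm\Big(\frac{\phi^2(R')^{2+2\kappa}}{w_1},\ \phi\Big)^T,\qquad\phi=\frac2{\|g\|\xi_2}.$$

Changing the sign replaces $g_+$ by $-g_+$, and we choose it so that $e^Tg_+\le0$. We have

$$|\phi|\asymp R^{-a},\qquad\varphi_1=o(|\phi|),\qquad\|\varphi\|/w_2\asymp R^{-\omega'},\qquad|\gamma|\sim2/\|g\|.$$

Hence $\|g_+\|\sim2$, $r_+\asymp R^{-2a}$, and (4.2) holds.

In this step $\zeta=\sqrt b\,\xi$ with $b\sim1$, and $\bar\xi=\xi-\varphi/\|\varphi\|^2$. Therefore

$$\Lambda_{11}\sim1,\qquad\Lambda_{21}=O(R^{a-\nu}),\qquad\Lambda_{22}\sim|\xi_2|.$$

The new frame satisfies

$$w_1\sim W,\quad w_2\sim(R')^{\omega'},\quad|\xi_1|w_1\sim(R')^{2+2\kappa},\quad\xi_2=O(1+R^{1+2\kappa-2\nu})=O(1).$$

It remains to make the frame orthogonal. Replace $v$ by $-g/\|g\|^2=v+o(1)$. Multiply $Z$ on the right by a rotation through an angle $o(w_2/w_1)$ that makes its columns orthogonal. Since $|\xi_1|\iota=o(1)$, the last four estimates are preserved, and $\hat z_1$ changes by $O(\iota)$. Finally, reverse $z_1$ if necessary, so that $\xi_1<0$. □

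The steps of a block have the following orders of magnitude.

| Step | Length of $s$ | $\sigma$ |
|---|---|---|
| $j$th neutral | $h^{1-2^{1-j}}$ | $h^{2-2^{1-j}}$ |
| exchange ($i=4$) | $R^{-\nu}$ | $R^{-2-2\nu}$ |
| return ($i<4$) | $h^{1-2^{-m}}$ | $h^{1-2^{-m}}R^{-2-\nu}$ |
| return ($i=4$) | $R^{-1-\nu}$ | $R^{-3-2\nu}$ |
| first transport | $R^{-1}$ | $R^{-2}$ |
| second transport | $R$ | $1$ |

Fix a large $R_0$ and an $(R_0,1)$-state with $w_1=R_0^{1+\nu}$. Given $R_*\ge R_0$, apply Lemma 4.2 repeatedly, with $R'=\min\{2R,R_*\}$ whenever $i=4$. At the start of the blocks of each cycle, $w_1/R^{1+\nu}$ equals $1,2^{-1/2},2^{-1},2^{-3/2}$ up to $o(1)$. These numbers lie inside $[\frac14,2]$, so the process can be continued for any number of blocks. The table shows that

$$\sigma_{k-1}\lesssim\|s_k\|^2\qquad(k\ge1).\tag{4.8}$$

The *trial points* of step $k$ are the points $x_k+\rho^{-j}s_k$ with $j\ge1$ and $\rho^{-j}\alpha_k\le1$. The line search must reject them. The *cluster* of a block consists of the starting points and the trial points of its steps. The last iterate forms a cluster by itself.

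**Lemma 4.3.** *If $R_0$ is large enough, then:*

(a) *points in the clusters of blocks $j\ne j'$ are at distance $\gtrsim|j-j'|$;*

(b) *if $x_k,x_l$ lie in one cluster and $k<l$, then $\|x_l-x_k\|\asymp\|s_k\|+\dots+\|s_{l-1}\|$;*

(c) *if $z$ is a trial point of step $k$ and $x_l$ lies in the same cluster, then $\|z-x_l\|\gtrsim\|z-x_k\|$.*

**Proof.** Consider one block, and let $\bar z$ be its initial vector $\hat z_1$. In the neutral, exchange and return steps we have $\xi_1<0$ and $|\xi_2|\lesssim|\xi_1|$, so $\hat s=-\hat z_1+O(\iota)$. In every step, $T\hat z_1=\hat z_1+o(1)\hat s$. With Lemma 4.1, this shows that up to and including the return step

$$\hat z_1=\bar z+O(\iota),\qquad\hat s=-\bar z+O(\iota).\tag{4.9}$$

These steps have $\|d\|=r\|p\|\lesssim R^{\nu+2\kappa}=o(1/\iota)$, and the first transport step has length $o(1)$. Hence $e^Tx$ varies on the cluster by at most

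$$O(R^{\nu+2\kappa}|e^T\bar z|)+o(1).\tag{4.10}$$

Let $\ell=e^Ts$ for the second transport step. By (4.6), this step equals $(1+o(1))(v+Z\xi^*)$, where the frame is that of the return step. This $v$ is within $o(1)$ of its value at the start of the block, so $e^Tv\ge-o(1)$. The signs in $\xi^*$ and the regularity of the frame give

$$\ell\gtrsim|e^Tv|+R|e^T\hat z_1|+|e^T\hat z_2|-o(1)\gtrsim1+R|e^T\hat z_1|.$$

By (4.9), $|e^T\bar z|\lesssim\ell/R+\iota$.

The same bound holds for the initial vector $\hat z_1$ of the next block. Indeed, both transport steps have $|e^T\hat s|\asymp\ell/R$, so their maps $T$ preserve the bound. All other changes of $\pm\hat z_1$ are $O(\iota)$.

By (4.10), $e^Tx$ therefore varies by $o(\ell)$ on both of the clusters that this transport step joins. So the clusters lie in successive slabs perpendicular to $e$, separated by gaps $\gtrsim1$. This proves (a).

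Part (b) holds because the step lengths in a block have pairwise different orders.

For (c), note that step $k$ is not a transport step. If $l\le k$, then (4.9) gives $\|z-x_l\|\ge\|z-x_k\|$. If $l>k$, the table shows that $\|x_l-x_k\|\sim\|s_k\|$ or $\|x_l-x_k\|\sim\theta/(2R)$. Now $\|z-x_k\|=\rho^{-j}\|s_k\|$ with $j\ge1$. By (4.5), in either case the ratio $\|x_l-x_k\|/\|z-x_k\|$ is bounded away from $1$. The triangle inequality completes the proof. □

From now on let $M\ge4$. Put

$$(m,\lambda_M^*)=(2,\tfrac{25}{12})\ \text{ if }M=4,\qquad(m,\lambda_M^*)=(3,\tfrac{13}6)\ \text{ if }M\ge5.$$

The indices of consecutive return steps differ by at most $m+3\le M+1$. By the table, every return step satisfies

$$\sigma\lesssim R^{-2\lambda_M^*+8\kappa}\le R^{-4}.\tag{4.11}$$

We now prescribe the function values. Let $f_0=\Phi_0=0$ and

$$f_{k+1}=\Phi_k-\sigma_k,\qquad\Phi_{k+1}=\begin{cases}f_{k+1}&\text{if $k$ is a return step},\\ \Phi_k&\text{otherwise}.\end{cases}$$

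We need two classical facts about a finite set $\mathcal X=\{x_k\}\subset\mathbf R^3$.

The first is the $C^{1,1}$ form of Whitney's extension theorem (see [16]). Suppose that for all $k,l$,

$$\|g_l-g_k\|\le C\|x_l-x_k\|,\qquad|f_l-f_k-g_k^T(x_l-x_k)|\le C\|x_l-x_k\|^2.\tag{4.12}$$

Then some function $F$ on $\mathbf R^3$ has $F(x_k)=f_k$ and $\nabla F(x_k)=g_k$, and $\nabla F$ is Lipschitz with constant at most an absolute multiple of $C$.

The second is the existence of a regularized distance (see [15, Chapter VI, Theorem 2]). This is a function $\Theta$, smooth outside $\mathcal X$, such that, with absolute constants,

$$\Theta\asymp\operatorname{dist}(\cdot,\mathcal X),\qquad\|\nabla\Theta\|\lesssim1,\qquad\|\nabla^2\Theta\|\lesssim1/\Theta.$$

In particular, $\Theta^2$ has a Lipschitz gradient and vanishes on $\mathcal X$ together with its gradient.

**Lemma 4.4.** *For any finite number of blocks, there is a coercive function $f$ with an $O(1)$-Lipschitz gradient that takes the prescribed values and gradients at the iterates. It satisfies $\inf f\ge\min_k\Phi_k-O(1)$. On this function, the line search (2.2) selects exactly the prescribed step lengths.*

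**Proof.** The number $f_{k+1}-f_k-g_k^Ts_k=\Phi_k-f_k$ is either $0$ or $\sigma_{k-1}$. By (4.3) and (4.8), condition (4.12) holds for consecutive iterates. Summation and Lemma 4.3(b) extend it to all pairs in one cluster. For the clusters of blocks $j\ne j'$, it follows from Lemma 4.3(a), since the gradients are bounded and $|f_l-f_k|\lesssim|j-j'|$.

Let $f=F+C_1\Theta^2$, where $C_1$ is a large constant. If $x_l$ is an iterate nearest to $x$, then

$$f(x)\ge f_l-4\|x-x_l\|+C_2\|x-x_l\|^2,\tag{4.13}$$

where $C_2\to\infty$ as $C_1\to\infty$. This gives coercivity and the bound on $\inf f$.

The value $\Phi_k$ occurs among those that define $\bar f_k$. Hence $f_{k+1}\le\bar f_k-\delta\sigma_k$, and every prescribed step satisfies (2.2).

It remains to show that $f(z)>\bar f_k$ for each trial point $z$ of step $k$. By the table, $\|s_k\|^2\gtrsim R^{-4}$ and $\sigma_k\lesssim\|s_k\|^2$. By (4.11), $\bar f_k-\Phi_k\lesssim R^{-4}$. With (4.8), this gives $\bar f_k-f_k\lesssim\|s_k\|^2$. Expanding $F$ at $x_k$, we obtain

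$$F(z)\ge\bar f_k-O(\|z-x_k\|^2).$$

Let $x_l$ be an iterate nearest to $z$. If $x_l$ lies in the cluster of $z$, then $\Theta(z)\gtrsim\|z-x_k\|$ by Lemma 4.3(c), so $f(z)>\bar f_k$ for large $C_1$. Otherwise, Lemma 4.3(a) gives $\|z-x_l\|\gtrsim1$ and $\bar f_k-f_l\lesssim\|z-x_l\|$, and (4.13) gives the same conclusion. □

We can now prove the lower bound.

**Theorem 4.1.** *Let $n\ge3$ and $M\ge4$. Let $\lambda<25/12$ if $M=4$, and $\lambda<13/6$ if $M\ge5$. Fix any $\bar C,\mu>0$, any $\delta,\rho\in(0,1)$ and any symmetric positive definite $B_0$.*

*There are constants $L$ and $\Delta$ with the following property. For every sufficiently small $\epsilon>0$, there are a coercive function and a starting point, satisfying Assumptions 3.1 and 3.2, for which Algorithm 2.1 has*

$$N_\epsilon\ge\epsilon^{-2-\lambda\mu}.$$

**Proof.** Suppose first that $n=3$. Choose $\kappa$ so small that

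$$\frac{2\lambda_M^*-8\kappa}{2+4\kappa}>\lambda.$$

Fix $R_0$ and the initial state as above, and let $B^\circ$ be the matrix of that state. Choose $S$ with $S^TB_0S=B^\circ$, and put $c=\|S\|\epsilon$. Run the construction with the shifts

$$E_k=t_kS^TS,\qquad t_k=\bar C\|cS^{-T}g_k\|^\mu.$$

Since $\|g_k\|<4$, we have $\|E_k\|\le C_3\epsilon^\mu$, with $C_3$ independent of $\epsilon$. Thus (4.1) holds in every block if

$$R_*=(C_3\epsilon^\mu)^{-1/(2+4\kappa)},$$

and $R_*\ge R_0$ for small $\epsilon$.

Use $\lceil\epsilon^{-2}R_*^{2\lambda_M^*-8\kappa}\rceil$ blocks. For small $\epsilon$, this number exceeds $\epsilon^{-2-\lambda\mu}$. By (4.11), the blocks with $R<R_*$ decrease $\Phi$ by $O(1)$ in total, and the others decrease it by $O(\epsilon^{-2})$. Hence the function $f$ of Lemma 4.4 satisfies $f_0-\inf f=O(\epsilon^{-2})$.

Define

$$f_\epsilon(x)=c^2f(S^{-1}x/c),$$

and start from $cSx_0$. Assumptions 3.1 and 3.2 hold with constants independent of $\epsilon$.

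This change of variables maps the constructed points, gradients and matrices to $cSx_k$, $cS^{-T}g_k$ and $S^{-T}B_kS^{-1}$. It preserves (1.2), (2.1) and (2.2). It turns $B^\circ$ into the prescribed initial matrix and $E_k$ into $t_kI$. By (4.3), $s_k^Ty_k>0$, so $t_k$ is exactly the shift used by Algorithm 2.1. The transformed sequence is therefore the run of the algorithm on $f_\epsilon$. All its gradients have norm at least $\epsilon\|g_k\|>\epsilon$.

If $n>3$, carry out the construction in a subspace spanned by three eigenvectors of $B_0$. Compose $f_\epsilon$ with the orthogonal projection onto this subspace and add half the squared distance to it. The run stays in the subspace and is unchanged. □

Theorems 3.1 and 4.1 together give the threshold.

**Corollary 4.1.** *Fix $n\ge3$, $B_0$ and the parameters of Algorithm 2.1. The following are equivalent:*

(i) *for all $L$ and $\Delta$, we have $N_\epsilon=O(\epsilon^{-2-2\mu})$ uniformly over the problems that satisfy Assumptions 3.1 and 3.2;*

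(ii) *$M\le3$.*

## 5. Conclusions

For functions that are bounded below and have a Lipschitz gradient, the convergence theorem of [17] can be strengthened, in fixed dimension, to a polynomial bound whose exponent is below $2+3\mu$ for every memory. In dimension three or more, the bound $O(\epsilon^{-2-2\mu})$ of the monotone method extends exactly up to $M=3$.

Take for example $\mu=4$, the value used in the experiments of [17], with $\bar C>0$ held fixed. Memory $M=1$ needs $O(\epsilon^{-10})$ iterations, whereas for $n\ge3$ the worst-case exponent of $M=5$ lies between $32/3$ and $13$. This concerns the worst case only and does not conflict with the practical gains reported there.

We have not determined the exact exponents. Our examples also leave open whether the threshold is the same in the plane, and whether it persists when the diameter of the level set is bounded independently of $\epsilon$.
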